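\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\qa}{Q_{\gA}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sspan}{\operatorname{span}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Universal Contextures: One Encoder for Every Data Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The contexture theory of Zhai et al.\ identifies the optimal representation with the top singular functions of a conditional expectation operator. These functions change with the data distribution, and the theory leaves open what to do when that distribution shifts after pretraining. We settle this question for arbitrary shifts of the input distribution. Give each value of the context variable an independent Cauchy vector, and encode an input by the conditional mean of that vector. This encoder does not depend on the data distribution. We prove that with $5k$ dimensions its expected linear probe error is at most $\frac{75}{k}\sum_{i\ge k}s_i^2$ on \emph{every} distribution, where the $s_i$ are the singular values under that distribution. The bound covers every task that is the conditional mean of a function of the context with values in $[-1,1]$. A matching lower bound holds for every spectrum. Together they give a sharp transition. When $s_i^2=O(i^{-\alpha})$ with $\alpha>1$, the Cauchy encoder attains the rate $d^{-\alpha}$ of a $d$-dimensional encoder pretrained on the downstream distribution itself. When $\alpha\le1$, no encoder can guarantee that its error decreases to zero. We also prove that the guarantee fails for every deterministic encoder, and for independent embeddings with a finite mean.
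\end{abstract}

\section{Introduction}

A foundation model is pretrained once and then used on data that its designers never saw. Why should one representation be good on so many distributions? For a single known distribution, the contexture theory \cite{ZYT25} says what to learn. An input $X$ is paired with a context variable $A$, such as a label or a corrupted view. The optimal $d$-dimensional encoder spans the top $d$ nonconstant singular functions of the operator $g\mapsto\E[g(A)\mid X]$, which is called learning the contexture. But these functions depend on the distribution of $X$. An encoder that is optimal during pretraining may be useless downstream, and \cite[Section~6]{ZYT25} poses the treatment of this shift as an open problem.

The usual response is to assume that the shift is small. If the downstream density is at most $M$ times the pretraining density, the squared error of a predictor grows by a factor of at most $M$. This says little about a narrow domain inside a broad corpus, and nothing about a domain outside it. Another response is to pretrain on a mixture of all domains of interest. As Section~\ref{sec:examples} shows, the contexture of a mixture can spend all of its dimensions on telling the domains apart.

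We ask for a guarantee that involves no comparison between distributions. Can one encoder compete, on every distribution, with the contexture of that distribution? In Section~\ref{sec:upper} we show that the \textbf{Cauchy encoder} does. It averages a random, untrained, heavy-tailed embedding of $A$ given $X$. Where the contexture has error $s_{d+1}^2$, the Cauchy encoder has error $\frac1d\sum_{i>d}s_i^2$, up to constant factors in the error and the dimension. Both expressions use the downstream spectrum. There is no assumption of overlap or smoothness, and no restriction to a family of domains.

In Section~\ref{sec:lower} we prove that this is the best possible guarantee, for every spectrum. So \textbf{an unknown distribution replaces a singular value by a tail sum}. For a summable power law the two have the same order, and knowing the data distribution gains only a constant factor. For a non-summable spectrum, that knowledge can be indispensable. Like the optimality theorem of \cite{ZYT25}, our results concern population approximation error. They do not bound the cost of computing the encoder.

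\subsection{Examples of Distribution Shift}
\label{sec:examples}

With a random transformation, such as Gaussian noise or token masking, the designer chooses the law of $A$ given $X$. That law stays the same when the inputs change. The same holds for a fixed teacher model, and for labels under covariate shift. These are the shifts that we study. The marginal law of $A$, the singular values and the singular functions may all change.

Mixing domains does not remove the difficulty. Take $r$ domains, let $X=(j,y)$ with $y$ a uniform sign on domain $j$, and let $A=(j,y')$ with $y'=y$ with probability $3/4$. On each domain the contexture is the single function $y$. Under any mixture with positive weights, the top $r-1$ nonconstant singular functions are functions of $j$. So for $d<r$, the contexture of the mixture explains none of the variance of $y$ on any domain. By Theorem~\ref{thm:main}, ten Cauchy features represent $y$ exactly on each domain, whatever $r$ is.

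\subsection{Related Work}

The spectral theory of representation learning for a fixed distribution was developed in \cite{HWGM21,JHM23,ZLR24,ZYT25}. Transfer guarantees have been proved under bounded density ratios \cite{SMA21} and under connectivity assumptions between domains \cite{HWKM22,SJK22}. Features that serve a whole family of tasks are studied in \cite{HJL26}, with size measured in bits. The closest result on linear probes is the landmark embedding of \cite{TKH21}. It samples landmarks from the context marginal and normalizes by that marginal, and its approximation term has the Monte Carlo order $1/d$. Our encoder needs no marginal, and its rate follows the spectrum.

For one fixed kernel, the approximation power of random features is well understood \cite{RR07,Bac17}, as is that of Gaussian sketches \cite{HMT11}. Here there is no fixed kernel, because the kernel of a context is normalized by the unknown marginal of $A$. Cauchy sketches are a standard tool for $\ell_1$ problems \cite{Ind06,SW11,SWZ17}, and our construction is closest to the heavy-tailed rescaling followed by an $\ell_2$ sketch in \cite{WZ13}. The subspace embedding analysis of such sketches loses a polynomial factor in the rank. That loss is unavoidable for oblivious $\ell_1$ embeddings of polynomial size \cite{WW19}. We lose only a constant, by analyzing the span of the features directly.

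The proof of the upper bound uses the series representation of stable laws \cite{LWZ81}, the reweighting of a Poisson process that also underlies \cite{LE18}, Lewis's change of density \cite{Lew78}, and the randomized Kaczmarz iteration \cite{SV09}. The lower bounds use Hoeffding's decomposition of a $U$-statistic into averages over disjoint blocks \cite{Hoe63}, and a Borsuk--Ulam argument in the spirit of \cite{HHM23}. The same tail sum and summability threshold arise in a different problem, the recovery of a function from point values \cite{HNV08,DKU23}.

\section{Definitions and Examples}

Let $\gX$ and $\gA$ be standard Borel spaces. Fix a jointly measurable conditional density $P^+(a\mid x)$ with respect to a $\sigma$-finite measure $da$ on $\gA$. We call it the \emph{transformation}. We write $|\cdot|$ for Euclidean norms.

\subsection{Spectra and Natural Tasks}

A distribution $Q$ on $\gX$ has the context marginal $\qa(a)=\int P^+(a\mid x)\,dQ(x)$. Consider $(Tg)(x)=\E[g(A)\mid x]$ as an operator from $L^2(\qa)$ to $L^2(Q)$. Following \cite{ZYT25}, we only consider distributions for which it is Hilbert--Schmidt. Its singular value decomposition reads
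\begin{equation}
\label{eq:svd}
\frac{P^+(a\mid x)}{\qa(a)}=\sum_{i\ge0}s_i\,\mu_i(x)\,\nu_i(a),\qquad 1=s_0\ge s_1\ge\cdots,\quad \mu_0\equiv1,\quad\nu_0\equiv1 .
\end{equation}
A finite spectrum is padded with zeros. We write $s_i(Q)$ to show the dependence on $Q$. The error of the best linear probe on an encoder $\Phi:\gX\to\R^d$ is
\[
\err_Q(\Phi,f)=\inf_{w\in\R^d,\;b\in\R}\|w^\top\Phi+b-f\|_Q^2 .
\]
We need a class of tasks that does not itself depend on $Q$. We adapt one from \cite{SMA21}.

\begin{definition}
The class of \textbf{natural tasks} is $\gN=\{Tg:\ g:\gA\to[-1,1]\text{ measurable}\}$.
\end{definition}

For example, if a label $Y\in[-1,1]$ depends on $X$ only through $A$, then $\E[Y\mid X]$ is natural. The class also approximates the bounded compatible tasks of \cite{ZYT25}. There, the compatibility of $f$ is $\rho(f)=\|T^*\tilde f\|_{\qa}/\|\tilde f\|_Q$, where $\tilde f=f-\E_Qf$ and $T^*f=\E[f(X)\mid A]$.

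\begin{lemma}
\label{lem:natural}
The contexture $[\mu_1,\dots,\mu_d]$ of $Q$ has error at most $s_{d+1}^2$ on every natural task. If $|f|\le1$ and $\rho(f)\ge1-\epsilon$ with $\epsilon\in[0,1]$, then $\|f-f'\|_Q^2\le2\epsilon\|\tilde f\|_Q^2$ for some $f'\in\gN$.
\end{lemma}
\begin{proof}
The first claim follows from (\ref{eq:svd}) and $\|g\|_{\qa}\le1$. For the second, take $f'=TT^*f$. Since $0\preceq I-TT^*\preceq I$, we have $\|f-f'\|_Q^2\le\langle f,(I-TT^*)f\rangle_Q=(1-\rho(f)^2)\|\tilde f\|_Q^2$.
\end{proof}

\subsection{The Cauchy Encoder}

Suppose first that $\gA$ is countable. Draw a table of independent isotropic Cauchy vectors $\Psi(a)\in\R^d$, and take its average encoder
\begin{equation}
\label{eq:table}
\Phi(x)=\sum_aP^+(a\mid x)\,\Psi(a).
\end{equation}
The following form makes sense for general $\gA$, and is the one used in the proofs.

\begin{definition}
\label{def:cauchy}
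Let $\{(a_j,t_j)\}$ be a Poisson process on $\gA\times(0,\infty)$ with intensity $da\,dt$. Independently, draw $G_j\sim N(0,I_d)$. The $d$-dimensional \textbf{Cauchy encoder} is
\[
\Phi(x)=\sum_j\frac{P^+(a_j\mid x)}{t_j}\,G_j .
\]
\end{definition}

For each $x$, the numbers $t_j/P^+(a_j\mid x)$ form a unit-rate Poisson process. Their inverse squares are summable, so the series converges almost surely. For counting measure, $\Psi(a)=\sum_{j:a_j=a}G_j/t_j$ has characteristic function
\[
\exp\Big(-\int_0^\infty\big(1-e^{-|\theta|^2/(2t^2)}\big)\,dt\Big)=\exp\big(-\sqrt{\pi/2}\,|\theta|\big),
\]
which recovers (\ref{eq:table}).

For finite $\gA$, the encoder is also the solution of a pretraining problem: freeze $\Psi$ and minimize $\E|\Phi(X)-\Psi(A)|^2$. On the support of the pretraining distribution, the minimizer is (\ref{eq:table}), however that distribution weights the inputs. Frozen random targets of a different kind have been used in speech pretraining \cite{CQZ22}.

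\section{Matching Every Contexture}
\label{sec:upper}

In this section, we bound the error of the Cauchy encoder, first for one task and then for all tasks together. Both bounds use the following quantity, which is controlled by the spectrum.

\begin{definition}
Let $\kappa_a=P^+(a\mid\cdot)\in L^2(Q)$. The \textbf{rank-$k$ residual} of $Q$ is
\[
R_k(Q)=\inf_{U\subset L^2(Q),\ \dim U\le k}\ \int\dist_Q(\kappa_a,U)\,da .
\]
\end{definition}

\begin{lemma}
\label{lem:residual}
For all $k\ge0$, $R_k(Q)^2\le\sum_{i\ge k}s_i(Q)^2$.
\end{lemma}
\begin{proof}
Take $U=\sspan\{\mu_0,\dots,\mu_{k-1}\}$. By Cauchy--Schwarz, $R_k(Q)^2\le\int\dist_Q(\kappa_a,U)^2/\qa(a)\,da$. By (\ref{eq:svd}), this integral equals the stated sum.
\end{proof}

\subsection{An Arbitrary Downstream Distribution}

\begin{theorem}[Proof in Appendix~\ref{app:main}]
\label{thm:main}
Let $k\ge1$, and let $\Phi$ be the Cauchy encoder of dimension $d\ge5k$. For every distribution $Q$ and every $f\in\gN$, there is a weight vector $w$, depending on $Q$, $f$ and the random draw, such that $\E|w|^2\le13$ and
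\[
\E\,\|w^\top\Phi-f\|_Q^2\ \le\ \frac{75}{k}\,R_k(Q)^2\ \le\ \frac{75}{k}\sum_{i\ge k}s_i(Q)^2 .
\]
\end{theorem}

The bound on $w$ makes the guarantee stable. If a network computes $\Phi'$ in place of $\Phi$, the root mean squared error grows by at most $|w|\,(\E_Q|\Phi-\Phi'|^2)^{1/2}$. Lemma~\ref{lem:natural} extends the result to compatible tasks.

\begin{corollary}
Let $d\ge5k$ and $\epsilon\in[0,1]$. If $|f|\le1$ and $\rho(f)\ge1-\epsilon$ under $Q$, then
\[
\E\,\err_Q(\Phi,f)\le4\epsilon\|\tilde f\|_Q^2+\frac{150}{k}\sum_{i\ge k}s_i(Q)^2 .
\]
\end{corollary}

How can one draw adapt to every $Q$? Choose any probability density $p$ on $\gA$, and sort the Poisson points by $\Gamma_j=t_j/p(a_j)$. The $a_j$ are then an independent sample from $p$, and
\[
\Phi(x)=\sum_j\frac{1}{\Gamma_j}\,\frac{P^+(a_j\mid x)}{p(a_j)}\,G_j,\qquad\Gamma_j\approx j .
\]
Thus the encoder already contains an importance sample from every density, and the analysis may choose $p$ after seeing $Q$. The first $O(k)$ terms have large weights, but they span only $O(k)$ dimensions, so the probe can control them. They may miss some important directions. The later terms supply these, with coefficients that decay geometrically. This is why no logarithmic factor appears.

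\subsection{All Tasks and Many Domains}

The criterion in \cite{ZYT25} takes the worst task after the encoder is chosen. Our guarantee holds in that order too, with one logarithmic factor.

\begin{theorem}[Proof in Appendix~\ref{app:uniform}]
\label{thm:uniform}
There is an absolute constant $C$ with the following property. Let $\delta\in(0,1)$, $k\ge\ln(8/\delta)$ and $d\ge20k$. For every $Q$, with probability at least $1-\delta$,
\[
\sup_{f\in\gN}\err_Q(\Phi,f)\le\frac{C\ln(k/\delta)}{k}\,R_k(Q)^2 .
\]
\end{theorem}

Taking $\delta=1/(2r)$ and a union bound gives one fixed encoder for $r$ domains.

\begin{corollary}
For any distributions $Q_1,\dots,Q_r$ and any integer $k\ge\ln(16r)$, there is a deterministic encoder of dimension $20k$ such that, for every $j$,
\[
\sup_{f\in\gN}\err_{Q_j}(\Phi,f)\le\frac{C\ln(2kr)}{k}\sum_{i\ge k}s_i(Q_j)^2 .
\]
\end{corollary}

Each domain is charged only for its own spectrum, and the number of domains enters logarithmically. In Section~\ref{sec:examples}, the contexture of a mixture needed a dimension linear in $r$.

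\section{Optimality of the Cauchy Encoder}
\label{sec:lower}

Theorem~\ref{thm:main} differs from the fixed-distribution theory in three ways: it has a tail sum, the encoder is random, and the embedding is heavy-tailed. We now examine each of them.

\subsection{The Price of an Unknown Distribution}

A \emph{random encoder} is any random map $\gX\to\R^d$. It may be nonlinear in $P^+$, and may depend on the whole list of candidate distributions. In particular, it may come from pretraining on any mixture of them.

\begin{theorem}[Proof in Appendix~\ref{app:lower}]
\label{thm:lower}
Let $d\ge1$ and $1\ge\sigma_1\ge\sigma_2\ge\cdots\ge0$. There are a transformation on finite spaces and a finite family $\mathcal Q$, with $s_i(Q)\le\sigma_i$ for all $Q\in\mathcal Q$ and $i\ge1$, such that every $d$-dimensional random encoder satisfies
\[
\max_{Q\in\mathcal Q}\ \sup_{f\in\gN}\ \E\,\err_Q(\Phi,f)\ \ge\ \frac12\min\Big\{\sigma_1^2,\ \frac1{2d}\sum_{i>2d}\sigma_i^2\Big\}.
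\]
\end{theorem}

The hard instance is a masking context. The input is a sequence of tokens, the context reveals one noisy token, and each $Q$ is a model with two topics. The hard task is a multiple of the top singular function of $Q$, so one dimension would suffice for it if $Q$ were known.

The bias of the probe alone gives error at most $s_1^2$. Hence Theorems~\ref{thm:main} and~\ref{thm:lower} match, up to constant factors in the error and the dimension. Table~\ref{tab:rates} compares the resulting rate with the fixed-distribution rate.

\begin{table}[ht]
\centering
\caption{Minimax error on natural tasks for spectra bounded by $\sigma$, up to constant factors in the error and in $d$. The last row assumes $\sigma_1=1$ and all $\sigma_i>0$.}
\label{tab:rates}
\medskip
\begin{tabular}{llll}
\toprule
Distribution & Encoder & Error & Source\\
\midrule
Known & Any & $\sigma_d^2$ & Lemma~\ref{lem:natural}, Appendix~\ref{app:lower}\\
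Unknown & Random & $\min\{\sigma_1^2,\ \frac1d\sum_{i>d}\sigma_i^2\}$ & Theorems~\ref{thm:main} and~\ref{thm:lower}\\
Unknown & Deterministic & $1$ & Theorem~\ref{thm:fixed}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Randomness and Heavy Tails}

In Theorem~\ref{thm:main}, the distribution is arbitrary but does not depend on the random draw. This order cannot be reversed.

\begin{theorem}[Proof in Appendix~\ref{app:fixed}]
\label{thm:fixed}
Let $A=X+N(0,I)$ on $\R^{d+1}$. For every map $\Phi:\R^{d+1}\to\R^d$ and every $\eta\in(0,1)$, there are a distribution $Q$ on at most $2d+2$ points and $f\in\gN$ such that $\sum_{i\ge2}s_i(Q)^2\le\eta$ and $\err_Q(\Phi,f)\ge1-\eta$.
\end{theorem}

This applies to the contexture of every pretraining distribution. An ordinary random table also fails.

\begin{proposition}[Proof in Appendix~\ref{app:tails}]
\label{prop:tails}
In (\ref{eq:table}), let the $\Psi(a)$ be independent with a common law that has a finite mean, or that is isotropic stable with index less than $1$. For every $d$ and $\eta\in(0,1)$, there are a transformation on finite spaces, a distribution $Q$ and $f\in\gN$ such that $\sum_{i\ge2}s_i(Q)^2\le\eta$ and $\E\,\err_Q(\Phi,f)\ge1-\eta$.
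\end{proposition}

On both kinds of instance, ten fresh Cauchy features have expected error at most $38\eta$. In particular, the Cauchy law is the only isotropic stable law for which Theorem~\ref{thm:main} holds.

\subsection{Implications for Scaling Laws}

Suppose that $s_i(Q)^2=O(i^{-\alpha})$ with $\alpha>1$. Theorem~\ref{thm:main} then gives the rate $O(d^{-\alpha})$, which is the rate of Lemma~\ref{lem:natural} for the contexture of $Q$. The same conclusion holds against any competitor, on each individual distribution.

\begin{theorem}[Proof in Appendix~\ref{app:scaling}]
\label{thm:scaling}
Fix $Q$ and $\alpha>1$. Suppose that for each $n\ge1$, some $n$-dimensional encoder with coordinates in $L^2(Q)$ has error at most $c\,n^{-\alpha}$ on every natural task. Then for all $d\ge10$ and $f\in\gN$, the Cauchy encoder satisfies $\E\,\err_Q(\Phi,f)\le C_\alpha c\,d^{-\alpha}$, where $C_\alpha$ depends only on $\alpha$.
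\end{theorem}

The threshold is sharp. For $\sigma_i^2=i^{-\alpha}$ with $0\le\alpha\le1$, Theorem~\ref{thm:lower} gives minimax error at least $1/2$ in every dimension.

These results separate two things that pretraining supplies: the transformation and the input distribution. When $\alpha>1$, the transformation suffices, and no choice of pretraining inputs improves the exponent. When $\alpha\le1$, knowledge of the downstream inputs can decide whether a perfectly compatible task is represented at all. The first case supports the emphasis of \cite{ZYT25} on designing better contexts. The second gives a new reason to avoid contexts with very strong association.

\begin{remark}
The probe can be fitted from few labels. For $n\ge2$ independent examples with labels in $[-1,1]$ and regression function $f$, least squares clipped to $[-1,1]$ has expected excess risk at most $8\err_Q(\Phi,f)+O(d\ln n/n)$ \cite[Theorem~11.3]{GKKW02}. Under the assumption of Theorem~\ref{thm:scaling}, choosing $d$ appropriately gives the rate $(\ln n/n)^{\alpha/(\alpha+1)}$.
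\end{remark}

\section{Conclusion}

We determined what a representation can guarantee when the input distribution shifts arbitrarily. The singular value of the fixed-distribution theory is replaced by the tail sum of the downstream spectrum, divided by the dimension. Averaging a random Cauchy embedding over the context attains this bound on every distribution, and no encoder improves on it in the minimax sense.

Three questions remain. The first is computational. The encoder is an explicit finite sum when $P^+(\cdot\mid x)$ has small support, but for large context spaces we do not know how to evaluate it efficiently. If $P^+$ must be learned, it must also be accurate on the downstream inputs. The second concerns mild shifts of non-summable spectra, where pretraining data matter and the minimax rate is unknown. The third is whether the logarithm in Theorem~\ref{thm:uniform} can be removed for constant $\delta$.

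\clearpage
\appendix

\section{Proofs for Section \ref{sec:upper}}

Throughout this appendix, $Q$ is fixed and norms of functions are taken in $L^2(Q)$. Lemma~\ref{lem:residual} with $k=0$ gives $\int\|\kappa_a\|\,da<\infty$. So $Tg=\int g(a)\kappa_a\,da$ is a Bochner integral for bounded $g$.

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

\paragraph{Theorem \ref{thm:main}.}
\textit{For $d\ge5k$ and $f\in\gN$, there is a $w$ with $\E|w|^2\le13$ and $\E\|w^\top\Phi-f\|^2\le75R_k(Q)^2/k$.}

\medskip
We use two lemmas. The first is a variant of Lewis's change of density \cite{Lew78} that keeps a prescribed lower bound on the density.

\begin{lemma}
\label{lem:lewis}
Let $a\mapsto u_a$ be integrable with values in a space $U$ of dimension at most $k$, and let $p_0$ be a probability density on $\gA$. There are a probability density $p\ge p_0/2$, an integer $k'\le k$, a linear map $L:\R^{k'}\to U$ and a function $z:\gA\to\R^{k'}$ such that
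\[
u_a=p(a)Lz(a)\ \text{ a.e.},\qquad\E_p[zz^\top]=I,\qquad|z|^2\le2k .
\]
\end{lemma}
\begin{proof}
Identify the smallest subspace containing almost every $u_a$ with $\R^{k'}$. If $k'=0$, take $p=p_0$. Otherwise, for an invertible matrix $B$, put
\[
n_B(a)=\sqrt{p_0(a)^2+|Bu_a|^2/k},\qquad F(B)=k\int n_B\,da-\ln|\det B| .
\]
The map $B\mapsto\int|Bu_a|\,da$ is a norm on matrices. Hence $F\to\infty$ when $\|B\|\to\infty$ or $\det B\to0$, and $F$ has a minimizer $B$. Differentiate $F((I+tH)B)$ at $t=0$ for each matrix $H$. The difference quotients of the integrand are dominated by a multiple of $|Bu_a|$, so we obtain
\[
\int\frac{(Bu_a)(Bu_a)^\top}{n_B(a)}\,da=I,
\]
with the convention $0/0=0$. Taking the trace gives $Z:=\int n_B\,da=\int p_0^2/n_B\,da+k'/k\le2$. Now set $p=n_B/Z$, $z(a)=\sqrt Z\,Bu_a/n_B(a)$ and $L=\sqrt Z\,B^{-1}$. Then $|z|^2\le Zk$, and the other claims follow by substitution.
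\end{proof}

The second is the Gaussian sketching argument of \cite{HMT11}, in the form that we need.

\begin{lemma}
\label{lem:sketch}
Let $(v_j)_{j\ge1}$ be vectors in a Hilbert space with $\sum_j\|v_j\|^2<\infty$. Suppose that $\sum_j\dist(v_j,E)^2\le S$ for a subspace $E$ of dimension at most $3k$. Put $Vc=\sum_jc_jv_j$ for $c\in\ell^2$, and $\Phi=\sum_jv_jG_j$ with independent $G_j\sim N(0,I_d)$.
\begin{enumerate}
\item[(i)] If $d\ge5k$, then for each $c$ there is a $w$ with $\E|w|^2\le|c|^2/k$ and $\E\|w^\top\Phi-Vc\|^2\le S|c|^2/k$.
\item[(ii)] If $d\ge20k$, then with probability at least $1-2e^{-k}$, every $c$ has a $w$ with $\|w^\top\Phi-Vc\|\le8|c|\sqrt{S/k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By discarding coordinates, assume $d=5k$ in (i) and $d=20k$ in (ii). The singular values $\tau_1\ge\tau_2\ge\cdots$ of $V$ satisfy $\sum_{i>3k}\tau_i^2\le S$, so $\tau_{4k}^2\le S/k$. Pass to the singular basis of $V$, which preserves the law of the Gaussian array. Separate the first $4k-1$ directions from the rest. This splits $V$ into $V_1,V_2$, the vector $c$ into $c',c''$, and the array into independent blocks $G',G''$, each with $d$ columns. We have $\|V_2\|_{\rm op}^2\le S/k$ and $\|V_2\|_{\rm HS}^2\le S$. Take $w=G'^\top(G'G'^\top)^{-1}c'$. Then $G'w=c'$, so
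\[
w^\top\Phi-Vc=V_2G''w-V_2c''.
\]

For (i), the mean of the inverse Wishart matrix is $\E(G'G'^\top)^{-1}=I/(d-4k)=I/k$. Thus $\E|w|^2=|c'|^2/k$. As $G''$ is centered and independent of $w$, the expected squared error is $\|V_2\|_{\rm HS}^2\,\E|w|^2+\|V_2c''\|^2\le S|c|^2/k$.

For (ii), we use two standard Gaussian bounds, each of which fails with probability at most $e^{-t^2/2}$ (\cite[Theorem~II.13]{DS01} and \cite[Section~10.1]{HMT11}):
\[
\sigma_{\min}(G')\ge\sqrt d-\sqrt{4k}-t,\qquad\|V_2G''\|_{\rm op}\le\|V_2\|_{\rm op}(\sqrt d+t)+\|V_2\|_{\rm HS}.
\]
With $t=\sqrt{2k}$ they give $|w|\le|c|/\sqrt k$ and $\|V_2G''\|_{\rm op}\le7\sqrt S$, which proves the claim.
\end{proof}

We now prove Theorem~\ref{thm:main}.

\begin{proof}
\textbf{Step 1: choosing the density.} Fix a subspace $U$ of dimension at most $k$. Write $\kappa_a=u_a+r_a$ with $u_a\in U$ and $r_a\perp U$, and let $R=\int\|r_a\|\,da$. Take $p_0(a)=\|r_a\|/R$, or any probability density if $R=0$, and apply Lemma~\ref{lem:lewis}. We have $\kappa_a=0$ almost everywhere on $\{p=0\}$, so that set can be ignored. Elsewhere, define
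\begin{equation}
\label{eq:h}
h(a)=\frac{\kappa_a}{p(a)}=Lz(a)+e(a),\qquad e(a)=\frac{r_a}{p(a)} .
\end{equation}
Since $p\ge p_0/2$, we have $\|e\|\le2R$ and $\E_p\|e\|^2=\int\|r_a\|\,\|e(a)\|\,da\le2R^2$. The task is $f=\E_p[gh]$ with $|g|\le1$.

The map $(a,t)\mapsto(a,t/p(a))$ sends the intensity $da\,dt$ to $p(a)\,da\,d\Gamma$. Sort the points by $\Gamma_j=t_j/p(a_j)$. Then $\Gamma_j$ is the $j$-th partial sum of a sequence of independent unit exponentials. The $a_j$ are independent draws from $p$, independent of the $\Gamma_j$. Sorting uses only the Poisson points, so the $G_j$ remain independent standard Gaussians. In $L^2(Q)$ we have, almost surely,
\begin{equation}
\label{eq:series}
\Phi=\sum_jv_jG_j,\qquad v_j=h(a_j)/\Gamma_j .
\end{equation}
Indeed, $h$ is bounded, so $\sum_j\|v_j\|^2<\infty$. Given the Poisson points, the series is orthogonal in mean square, so its sum does not depend on the order of its terms.

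\medskip
\textbf{Step 2: approximating the task by the sampled functions.} Let $m=2k$ and $z_j=z(a_j)$. Starting from $\theta_0=\E_p[gz]$, define
\[
\beta_j=\begin{cases}g(a_j)/m,&j\le m,\\ \langle z_j,\theta_{j-1}\rangle/m,&j>m,\end{cases}
\qquad\theta_j=\theta_{j-1}-\beta_jz_j .
\]
The first $m$ steps form a Monte Carlo average, so $\E[\theta_m\theta_m^\top]=\operatorname{Cov}_p(gz)/m\preceq I/m$. The later steps are Kaczmarz corrections, $\theta_j=(I-z_jz_j^\top/m)\theta_{j-1}$. Since $|z|^2\le m$, we have $\E(I-zz^\top/m)^2\preceq(1-1/m)I$. By independence and induction,
\[
\E[\theta_j\theta_j^\top]\preceq m^{-1}(1-1/m)^{j-m}I\qquad(j\ge m).
\]
Using $|z_j|^2\le m$ once more gives
\begin{equation}
\label{eq:beta}
\E[\beta_j^2\mid a_j]\le\begin{cases}m^{-2},&j\le m,\\ m^{-2}(1-1/m)^{j-m-1},&j>m.\end{cases}
\end{equation}
In particular, $\sum_j|\beta_j|<\infty$ and $\theta_j\to0$ almost surely. Therefore $\sum_j\beta_jz_j=\E_p[gz]$.

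Let $\hat f=\sum_j\beta_jh(a_j)$. Regress $e$ on $z$: put $J=\E_p[ez^\top]$ and $\tilde e=e-Jz$. Then $h=(L+J)z+\tilde e$, $\E_p[\tilde ez^\top]=0$ and $\E_p\|\tilde e\|^2\le2R^2$. The $z$-parts of $\hat f$ and $f$ agree, so
\[
\hat f-f=\frac1m\sum_{j\le m}\big(g(a_j)\tilde e(a_j)-\E_p[g\tilde e]\big)+\sum_{j>m}\beta_j\tilde e(a_j).
\]
The summands are martingale differences. For $j>m$, this holds because the conditional mean given $a_1,\dots,a_{j-1}$ is $\E_p[\tilde ez^\top]\theta_{j-1}/m=0$. By (\ref{eq:beta}),
\begin{equation}
\label{eq:quadrature}
\E\|\hat f-f\|^2\le2R^2\Big(\frac1m+\frac1m\Big)=\frac{2R^2}{k}.
\end{equation}

\textbf{Step 3: passing to $d$ features.} By (\ref{eq:series}), $\hat f=\sum_jc_jv_j$ with $c_j=\beta_j\Gamma_j$. The $\beta_j$ are independent of the $\Gamma_j$, and $\E\Gamma_j^2=j(j+1)$. Let $N$ be geometric on $\{1,2,\dots\}$ with mean $m$. Then $\E N^2=2m^2-m$, so $\E[(m+N)(m+N+1)]=5m^2+m$. By (\ref{eq:beta}) and $m\ge2$,
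\begin{equation}
\label{eq:c}
\E|c|^2=\sum_jj(j+1)\,\E\beta_j^2\le\frac1{m^2}\Big(\frac{m(m+1)(m+2)}3+m(5m^2+m)\Big)\le6m+1 .
\end{equation}

Condition on the Poisson points and apply Lemma~\ref{lem:sketch}(i) with
\[
E=U+\sspan\{v_1,\dots,v_m\},\qquad S=4R^2\sum_{i>m}\Gamma_i^{-2}.
\]
This yields $w$ with $\E|w|^2\le(6m+1)/k\le13$ and $\E\|w^\top\Phi-\hat f\|^2\le\E[S|c|^2]/k$.

As functions of the independent exponentials, $\Gamma_j^2$ is increasing and $\Gamma_i^{-2}$ is decreasing. Harris's inequality therefore gives $\E[\Gamma_j^2\Gamma_i^{-2}]\le\E\Gamma_j^2\,\E\Gamma_i^{-2}$. Also,
\[
\sum_{i>m}\E\Gamma_i^{-2}=\sum_{i>m}\frac1{(i-1)(i-2)}=\frac1{m-1}.
\]
With (\ref{eq:c}), we get $\E[S|c|^2]\le4R^2(6m+1)/(m-1)\le52R^2$. Combining this with (\ref{eq:quadrature}),
\[
\E\|w^\top\Phi-f\|^2\le(\sqrt2+\sqrt{52})^2\,R^2/k\le74.5\,R^2/k .
\]

If $R_k(Q)>0$, choose $U$ with $74.5R^2\le75R_k(Q)^2$. If $R_k(Q)=0$, there is a sequence of subspaces $U_n$ of dimension at most $k$ with $\dist(\kappa_a,U_n)\to0$ for almost every $a$. No $k+1$ of these $\kappa_a$ can be linearly independent, so some $U$ has $R=0$.
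\end{proof}

\subsection{Proof of Theorem \ref{thm:uniform}}
\label{app:uniform}

\paragraph{Theorem \ref{thm:uniform}.}
\textit{For $k\ge\ln(8/\delta)$ and $d\ge20k$, with probability at least $1-\delta$, every $f\in\gN$ has $\err_Q(\Phi,f)\le C\ln(k/\delta)R_k(Q)^2/k$.}

\medskip
We use two matrix Chernoff bounds \cite[Theorems~5.1.1 and~7.2.1]{Tro15}. Let $Y$ be a sum of independent positive semidefinite matrices, each of norm at most $B$.
\begin{itemize}
\item If $\E Y=mI_n$, then $\Pr[\lambda_{\min}(Y)\le m/2]\le ne^{-m/(8B)}$.
\item If $\E Y\preceq D$ and $\|D\|\ge B$, then $\Pr[\|Y\|>2\|D\|]\le2\,\frac{\Tr D}{\|D\|}\,(e/4)^{\|D\|/B}$.
\end{itemize}
The second bound does not involve the dimension. It extends to trace-class operators by taking increasing finite-dimensional compressions.

\begin{proof}
Define $U$, $r_a$, $R$ and $p_0$ as in Step~1 above. The operator $\int r_a\otimes r_a/p_0(a)\,da$ has trace $R^2$. Enlarge $U$ by its top $k$ eigenvectors, obtaining a space $U'$ of dimension at most $2k$. The residuals $r'_a$ of $\kappa_a$ with respect to $U'$ satisfy
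\[
\|r'_a\|\le\|r_a\|,\qquad\int\frac{r'_a\otimes r'_a}{p_0(a)}\,da\preceq\frac{R^2}kI .
\]
Repeat Step~1 with $U'$, with $2k$ in place of $k$, and with the same $p_0$. We obtain (\ref{eq:h}) and (\ref{eq:series}) with $|z|^2\le4k$ and $\|e\|\le2R$. The operator $\Sigma=\E_p[e\otimes e]$ has norm at most $2R^2/k$ and trace at most $2R^2$.

Let $m=\lceil32k\ln(32k/\delta)\rceil$. Each of the following events fails with probability at most $\delta/8$.
\begin{enumerate}
\item[(a)] $H:=\frac1m\sum_{j\le m}z_jz_j^\top\succeq I/2$. The first Chernoff bound gives failure probability at most $2k\exp(-m/(32k))$.
\item[(b)] $\|\sum_{j\le m}e(a_j)\otimes e(a_j)\|\le8mR^2/k$. This is trivial if $R=0$. Otherwise use the second bound with $B=4R^2$ and $D=m(\Sigma+2R^2\Pi/k)$, where $\Pi$ is any rank-one orthogonal projection. Then $2mR^2/k\le\|D\|\le4mR^2/k$ and $\Tr D\le4mR^2$. The failure probability is at most $4k(\exp(1)/4)^{m/(2k)}$.
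\item[(c)] $\Gamma_m\le2m$.
\item[(d)] $\Gamma_j\ge j/10$ for all $j>k$.
\end{enumerate}
For (c) and (d), use the Chernoff bound $(x\exp(1-x))^j$ on the tail of $\Gamma_j$ beyond $xj$. It gives failure probabilities at most $\exp(-0.3m)$ and $\sum_{j>k}4^{-j}$, respectively.

On these events, Lemma~\ref{lem:sketch}(ii) applies with $E=U'+\sspan\{v_1,\dots,v_k\}$ and $S=400R^2/k$. Its conclusion fails with conditional probability at most $\delta/4$. Assume that it holds as well.

Let $f=\E_p[gh]$ be any natural task, and put $\theta=\E_p[gz]$. Bessel's inequality gives $|\theta|\le1$. For $j\le m$, set $\beta_j=\langle z_j,H^{-1}\theta\rangle/m$. Then $\sum_{j\le m}\beta_jz_j=\theta$ and $|\beta|^2=\theta^\top H^{-1}\theta/m\le2/m$. For $\hat f=\sum_{j\le m}\beta_jh(a_j)$, event (b) gives
\[
\|\hat f-f\|\le\Big\|\sum_{j\le m}\beta_je(a_j)\Big\|+\|\E_p[ge]\|\le\frac{4R}{\sqrt k}+\frac{\sqrt2R}{\sqrt k}.
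\]
Moreover, $\hat f=\sum_jc_jv_j$ with $|c|^2\le\Gamma_m^2|\beta|^2\le8m$. Hence
\[
\sqrt{\err_Q(\Phi,f)}\le\frac{6R}{\sqrt k}+\frac{160R\sqrt{8m}}k .
\]
Since $m=O(k\ln(k/\delta))$, this is the claim with $R$ in place of $R_k(Q)$. Let $R$ decrease to $R_k(Q)$ and use the continuity of probability.
\end{proof}

\section{Proofs for Section \ref{sec:lower}}

\subsection{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

\paragraph{Theorem \ref{thm:lower}.}
\textit{There is a finite family with spectra bounded by $\sigma$ on which every $d$-dimensional random encoder has worst-case expected error at least $\frac12\min\{\sigma_1^2,\frac1{2d}\sum_{i>2d}\sigma_i^2\}$.}

\medskip
Call a sign vector \emph{balanced} if its entries sum to zero.

\begin{lemma}
\label{lem:labels}
Fix $\phi_1,\dots,\phi_n\in\R^d$ with $n$ even, and let $y$ be a uniformly random balanced sign vector. Then
\[
\E\min_{w,b}\frac1n\sum_{t=1}^n(w^\top\phi_t+b-y_t)^2\ge1-\frac d{n-1}.
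\]
\end{lemma}
\begin{proof}
We have $y\perp\mathbf1$ and $\E[yy^\top]=\frac n{n-1}(I-\mathbf1\mathbf1^\top/n)$. The fitted vector is the projection of $y$ onto a fixed subspace of $\mathbf1^\perp$ of dimension at most $d$. Its expected squared norm is at most $dn/(n-1)$, while $|y|^2=n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume $\sigma_{2d+1}>0$. Let $n=2d+2$, and choose $\ell\ge1$ with $\sigma_{2d\ell+1}>0$. Put
\[
Z=\sum_{i=1}^\ell\sigma_{2di+1}^2,\qquad\omega_i=\frac{\sigma_{2di+1}^2}Z,\qquad\gamma=\sqrt{\min\{\sigma_1^2,Z\}}.
\]

\textbf{Construction.} Let $\gX=[n]^\ell$ and $\gA=[\ell]\times[n]$. Given $x$, the transformation chooses a position $i$ with probability $\omega_i$. It outputs $(i,x_i)$ with probability $\gamma$, and otherwise outputs $i$ with a uniform token.

For each tuple $\chi=(\chi_1,\dots,\chi_\ell)$ of balanced sign functions on $[n]$, define $Q_\chi$ as follows. Draw a uniform sign $Y$. Then draw the $X_i$ independently, with $X_i$ uniform on $\{\chi_i=Y\}$. The function $g(i,u)=\chi_i(u)$ defines a natural task $f_\chi$, which equals $\gamma Y$ on the support of $Q_\chi$.

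\medskip
\textbf{Spectrum.} The context marginal gives mass $\omega_i/n$ to each $(i,u)$. Write any function on $\gA$ as $g(i,u)=b_i+c_i\chi_i(u)+g_i(u)$, where $g_i$ has mean zero on both level sets of $\chi_i$. With $\|g_i\|$ taken under the uniform law on $[n]$,
\[
\|g\|^2=\sum_i\omega_i\big(b_i^2+c_i^2+\|g_i\|^2\big),\qquad
Tg=\sum_i\omega_ib_i+\gamma Y\sum_i\omega_ic_i+\gamma\sum_i\omega_ig_i(X_i).
\]
The functions $1,Y,g_1(X_1),\dots,g_\ell(X_\ell)$ are orthogonal under $Q_\chi$. So the nonzero squared singular values are $1$, $\gamma^2$, and $\gamma^2\omega_i$ with multiplicity $n-2=2d$ for each $i$. We have $\gamma\le\sigma_1$. The $i$-th block occupies the indices $2d(i-1)+2,\dots,2di+1$, and $\gamma^2\omega_i\le\sigma_{2di+1}^2$. Thus the spectrum is bounded by $\sigma$.

\medskip
\textbf{Error.} Fix a deterministic encoder $\Phi$. Draw independent uniform permutations $\pi_1,\dots,\pi_\ell$ of $[n]$, and an independent uniform balanced sign vector $y$. Set
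\[
x^t=(\pi_1(t),\dots,\pi_\ell(t)),\qquad\chi_i(\pi_i(t))=y_t\qquad(t\in[n]).
\]
Given $\chi$ and $y$, the permutations are independent and uniform subject to these constraints. Hence, given $\chi$, the pair $(x^t,y_t)$ at a uniform index $t$ has the law of $(X,Y)$ under $Q_\chi$. It follows that
\begin{align*}
\err_{Q_\chi}(\Phi,f_\chi)
&=\gamma^2\min_{w,b}\E\Big[\frac1n\sum_t(w^\top\Phi(x^t)+b-y_t)^2\,\Big|\,\chi\Big]\\
&\ge\gamma^2\,\E\Big[\min_{w,b}\frac1n\sum_t(w^\top\Phi(x^t)+b-y_t)^2\,\Big|\,\chi\Big].
\end{align*}
Now average over $\chi$. Without the conditioning, $y$ is independent of the points $x^t$. Lemma~\ref{lem:labels} gives
\[
\E_\chi\err_{Q_\chi}(\Phi,f_\chi)\ge\gamma^2\,\frac{d+1}{2d+1}.
\]
The same bound holds after averaging over a random encoder, so some $\chi$ attains it.

Finally, monotonicity gives $\sum_{i\ge1}\sigma_{2di+1}^2\ge\frac1{2d}\sum_{i>2d}\sigma_i^2$. Since $(d+1)/(2d+1)>1/2$, a sufficiently large admissible $\ell$ gives the claim.
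\end{proof}

\begin{remark}
With $\ell=1$, every $Q_\chi$ is uniform on $[n]$. The proof then gives the lower bound $\sigma_{2d+1}^2/2$ for a known distribution, which completes the first row of Table~\ref{tab:rates}.
\end{remark}

\subsection{Proof of Theorem \ref{thm:fixed}}
\label{app:fixed}

\paragraph{Theorem \ref{thm:fixed}.}
\textit{For Gaussian noise on $\R^{d+1}$, every fixed $d$-dimensional encoder has error at least $1-\eta$ on some natural task, under some $Q$ on at most $2d+2$ points with $\sum_{i\ge2}s_i(Q)^2\le\eta$.}

\begin{proof}
Take a centered sphere of large radius in $\R^{d+1}$, and let $\zeta\in(0,1)$. Cover the sphere by finitely many open balls of radius $\zeta$, with centers $x_i$, and choose a subordinate continuous partition of unity $(\psi_i)$. For $u$ on the sphere, let $Q_u=\sum_i\psi_i(u)\delta_{x_i}$. This distribution is supported within distance $\zeta$ of $u$.

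The map $u\mapsto\E_{Q_u}\Phi$ is continuous from the $d$-sphere to $\R^d$. By the Borsuk--Ulam theorem, it has the same value at some $u$ and $-u$. By Carath\'eodory's theorem, we can reduce each of $Q_u$ and $Q_{-u}$ to at most $d+1$ of its support points while keeping this mean.

Let $Q=(Q_u+Q_{-u})/2$, and let $y(x)=\pm1$ indicate the cluster of $x$. Then $\E_Qy=0$ and $\E_Q[y\Phi]=0$, so $y$ is at distance $1$ from the space of linear probes. Take $g(a)=\operatorname{sign}\langle u,a\rangle$. If the sphere is large enough, uniformly in $\zeta<1$, then $|Tg-y|\le\eta/2$ on the support of $Q$. Hence $\err_Q(\Phi,Tg)\ge1-\eta$.

To bound the spectrum, write $\varphi_x$ for the density of $N(x,I)$. Replacing $\varphi_x$ by $\varphi_{y(x)u}$ in the kernel of $T$ gives an operator of rank at most two. Therefore
\[
\sum_{i\ge2}s_i^2\le\E_{x\sim Q}\int\frac{(\varphi_x-\varphi_{y(x)u})^2}{\qa}\,da\le2\sup_{|v|,|v'|\le\zeta}\int\frac{(\varphi_v-\varphi_0)^2}{\varphi_{v'}}\,da .
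\]
The second inequality uses translation invariance and Jensen's inequality, in the form $1/\qa\le2\,\E_{x'\sim Q_{\pm u}}[1/\varphi_{x'}]$. Since $\int\varphi_v\varphi_{v''}/\varphi_{v'}\,da=\exp\langle v-v',v''-v'\rangle$, the right side tends to zero with $\zeta$. Choosing $\zeta$ small at the outset completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:tails}}
\label{app:tails}

\begin{proof}
Let $Q$ be uniform on an even number $n$ of inputs, with balanced labels $y$. Give each input a private block of context symbols, and each of the two classes a shared block, all disjoint. Given $x$, output a uniform symbol from its private block with probability $\tau=\eta/n$. Otherwise output a uniform symbol from its class block. The context determines $y$, so $y\in\gN$. For all block sizes,
\[
TT^*f=\tau f+(1-\tau)\E[f\mid y].
\]
Thus $\sum_{i\ge2}s_i^2=(n-2)\tau\le\eta$.

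By an affine change of coordinates, and by reducing $d$ if necessary, assume that the law of $\Psi$ is not supported on a hyperplane. If it has a finite mean, take private blocks of size $1$ and class blocks of size $K\to\infty$. Both class averages converge to the mean. If it is stable with index $q<1$, take class blocks of size $1$ and private blocks of size $K\to\infty$. Each private average has the law of $K^{1/q-1}\Psi$, and so dominates the class term. In either case, after a common translation and rescaling, the vectors $\Phi(x)$ converge jointly in law to $n$ independent copies of $\Psi$.

The probe error is at most $1$, and it is continuous at configurations that affinely span $\R^d$. Let $\pi_n$ be the probability that the limiting configuration fails to do so. Then $\pi_n\to0$ as $n\to\infty$. The limit is exchangeable, so Lemma~\ref{lem:labels} gives
\[
\liminf_{K\to\infty}\E\,\err_Q(\Phi,y)\ge1-\frac d{n-1}-\pi_n .
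\]
Choose $n$ large, and then $K$ large.
\end{proof}

\subsection{Proof of Theorem \ref{thm:scaling}}
\label{app:scaling}

\paragraph{Theorem \ref{thm:scaling}.}
\textit{If encoders tailored to $Q$ attain error $c\,n^{-\alpha}$ on $\gN$ with $\alpha>1$, then the Cauchy encoder attains expected error $C_\alpha c\,d^{-\alpha}$.}

\begin{proof}
Let $k=\lfloor d/5\rfloor\ge2$. Counting the bias as a dimension, for each $i\ge0$ there is a subspace $V_i$ of dimension at most $2^ik$ such that
\[
\dist_Q(f,V_i)^2\le\epsilon_i:=c\,(2^{i-1}k)^{-\alpha}\qquad\text{for all }f\in\gN .
\]
Let $\Pi_i$ be the orthogonal projection onto $V_0+\dots+V_i$, and let $\Pi_\infty$ be their strong limit. We have $\int g(a)(I-\Pi_\infty)\kappa_a\,da=0$ for all bounded $g$. So $\Pi_\infty\kappa_a=\kappa_a$ almost everywhere, and
\[
R_k(Q)\le\int\|(I-\Pi_0)\kappa_a\|_Q\,da\le\sum_{i\ge0}\int\|\Delta_i\kappa_a\|_Q\,da,\qquad\Delta_i=\Pi_{i+1}-\Pi_i .
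\]
The projection $\Delta_i$ has rank at most $2^{i+1}k$, and $\|\Delta_if\|_Q\le\sqrt{\epsilon_i}$ for all $f\in\gN$. For $\theta$ in its range, take $g(a)=\operatorname{sign}\langle\theta,\kappa_a\rangle_Q$. This gives
\[
\int|\langle\theta,\Delta_i\kappa_a\rangle_Q|\,da=\langle\theta,\Delta_iTg\rangle_Q\le\sqrt{\epsilon_i}\,\|\theta\|_Q .
\]
Averaging over a standard Gaussian $\theta$ in that range yields $\sqrt{2/\pi}\int\|\Delta_i\kappa_a\|_Q\,da\le\sqrt{2^{i+1}k\epsilon_i}$. Hence
\[
R_k(Q)\le\sqrt{\pi\,2^\alpha c\,k^{1-\alpha}}\ \sum_{i\ge0}2^{i(1-\alpha)/2}.
\]
The series converges because $\alpha>1$. Theorem~\ref{thm:main} and $k\ge d/10$ finish the proof.
\end{proof}

\end{document}
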